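# How Much Must a Fully-Dynamic Decision Tree Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known algorithms that maintain a decision tree with $\beta$-optimal Gini splits under insertions and deletions store all $n$ examples, with all $d$ features. We determine how much of this memory is needed when only existing examples are deleted and near-ties may be broken either way. For trees of height at most $h$ that stop splitting at about $k$ examples, the answer is
$$d\cdot\min\Big\{n,\ \frac{n}{k\beta^2},\ \frac1{\beta^2}\Big(\frac{\Theta(1)}{\beta}\Big)^{h-1}\Big\}$$
bits up to polylogarithmic factors, for $h\ge2$, small $\beta$ and large $d$. For fixed $h$ and large $n/k$ this is $\widetilde\Theta(d/\beta^{h+1})$. The bound is attained by a randomized algorithm with amortized update time $\widetilde O(d/\beta^2)$. The lower bound holds even for binary features and without deletions. We also give tight bounds, for fixed $h$, when ties must be resolved exactly.

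## 1 Introduction

Decision trees are usually grown greedily, by giving each node the split of largest Gini gain. Bressan, Damay and Sozio [4] showed how to keep every split within an additive $\beta$ of the optimum while examples are inserted and deleted. Their algorithm stores the whole data set. They also prove a space lower bound of $\Omega(nd/(k\log n))$, where nodes with at most $k$ examples are leaves. That bound holds even for trees of height one.

This seems to say that a dynamic decision tree must remember its data. However, the proof in [4] requests the deletion of every example in a large family, whether present or not, and relies on the superfluous requests being ignored. In a sliding window, or when a user withdraws a record, the deleted example is present. Call such deletions *legal*. With legal deletions, $O(d)$ counters suffice for an exact tree of height one on binary features. We therefore ask: **how much memory does a dynamic decision tree need when all deletions are legal?**

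The answer depends on ties. The definition in [4] requires the exact majority label even in a leaf decided by one vote in a million. We show that this can force the algorithm to count exactly, so that the tolerance $\beta$ saves nothing. Our main subject is therefore *tolerant* trees. Their splits obey the condition of [4], but a nearly tied leaf may take either label, and the size threshold is enforced within a factor of two. The approximate trees of Bressan and Sozio [5] allow slack of a similar kind.

A split of gain $\beta$ leaves an $\Omega(\beta)$ fraction of the examples on each side, which suggests working from a sample. The difficulty is that a path can contain about $1/\beta$ splits, each chosen by looking at the sample. Paying for this by a union bound, or by a full-size fresh sample at every node, loses a factor $1/\beta$. We give each node a fresh sample of size proportional to its own best gain. A node of large gain needs a large sample, but it also sheds many examples, so the costs along a path sum to the optimal amount.

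For $c>0$ let
$$\Phi_c=\min\big\{n,\ \ n/(k\beta^2),\ \ \beta^{-2}(c/\beta)^{h-1}\big\}.$$
We prove the following.

- For $d\ge1/\beta$, a tolerant tree can be maintained in $\widetilde O(d\,\Phi_{16})$ bits against an oblivious adversary (Theorem 3.2). The amortized update time $\widetilde O(d/\beta^2)$ matches the real-valued bound of [4] up to logarithms.
- Every algorithm needs $\Omega(d\,\Phi_{1/64})$ bits, for $h\ge2$, small $\beta$ and $k/n$, and $d\ge\beta^{-3}+\beta^{-1}\log n$ (Theorem 4.1). The two bounds agree up to polylogarithmic factors when $h=O(\log\log n)$ and when $h>\log n$. For all $h$ they agree up to such factors and a constant rescaling of $\beta$.
- With exact ties and fixed $h$, the space is $\widetilde\Theta(\min\{nd,d^h\})$ for binary features and $\widetilde\Theta(nd)$ for numerical ones (Theorem 4.2).

**Related Work.** The algorithm of [5] has worst-case time guarantees and also stores every example. Hoeffding trees [7] use fresh examples at each node, an idea we borrow, but they assume an i.i.d. stream. For arbitrary streams the closest results concern one split of one feature. Pham, Ta and Vu [13] find a $\beta$-optimal Gini split in space $\widetilde O(1/\beta^2)$ and use further passes for further levels. Ta and Vu [15] prove the tight bound $\widetilde\Theta(1/\beta)$. Our results show that two levels already cost $\widetilde\Theta(1/\beta^3)$ per feature.

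Our lower bound iterates the idea, used in [15], of forcing a split by adding heavy blocks of examples. Its encoding is related to the lower bounds for itemset sketches of Liberty et al. [12] and to the Hadamard attack of Dwork and Yekhanin [9]. Our sampler combines threshold sampling [8], random rescaling [1, 10] and Count-Min tables [6]. Our rebuilding rule is a variant of the one in [4].

## 2 Preliminaries

Lemmas 2.1 and 3.3 are proved in the Appendix. Examples are pairs $(x,y)\in\{0,\dots,U-1\}^d\times\{0,1\}$. A multiset $S$ with mean label $p$ has Gini index $g(S)=2p(1-p)$. A split $(j,t)$ divides $S$ according to whether $x_j\le t$. If the sides hold fractions $\nu$ and $1-\nu$ of $S$ and have mean labels $p_-$ and $p_+$, the Gini gain is
$$2\nu(1-\nu)(p_--p_+)^2\ \le\ 2\min(\nu,1-\nu).\tag{1}$$
The gain is zero if a side is empty. We write $G(S)$ for the largest gain. These definitions extend to weighted sets.

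The *table* of a split is the vector $A\in\mathbb R^4_{\ge0}$ of the **square roots** of the weights of its four (side, label) cells. It determines the gain, which we denote by $G(A)$. Part 1 of the next lemma is essentially Lemma 2.2 of [4].

**Lemma 2.1.**
1. Applying $c$ updates to $S\neq\emptyset$ changes the mean label, and the gain of each split, by at most $3c/|S|$.
2. For all tables $A\ne0$ and $A'$, we have $\big|\sqrt{G(A)}-\sqrt{G(A')}\big|\le\pi\|A-A'\|/\|A\|$.

**Decision trees.** Internal nodes carry splits and leaves carry labels. The root has depth $0$. We write $S_v$ for the examples of $S$ that reach node $v$.

**Algorithms.** An algorithm receives insertions, legal deletions and labeling requests. The active multiset $S$ has at most $n$ elements, and there are at most $\mathcal T$ updates. Both bounds are known, and the updates are fixed before the algorithm draws its random bits. The algorithm is *coherent* with a tree if it labels every $x$ as that tree does. Space is measured in bits. The notation $\widetilde O$ hides factors polylogarithmic in $ndU\mathcal T/\beta$.

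## 3 A Fully Dynamic Algorithm in Sublinear Space

**Definition 3.1.** Let $k\le n$ and $h$ be positive integers, and let $\alpha,\beta\in(0,\frac12]$. A tree is *tolerant* for $S$ if every node $v$ satisfies the following.

1. If $|S_v|\le k$, $g(S_v)=0$, or $v$ has depth $h$, then $v$ is a leaf. If $|S_v|>2k$, $g(S_v)\ge\alpha$, and $v$ has depth less than $h$, then $v$ is internal.
2. If $v$ is internal, its split has gain at least $G(S_v)-\beta$.
3. If $v$ is a leaf and $g(S_v)\le\frac12-\beta$, its label is a majority label of $S_v$.

The *feasible* trees of [4] are obtained by replacing $2k$ with $k$ and requiring a majority label at every leaf. Thus feasible trees are tolerant.

**Theorem 3.2.** There is a randomized algorithm that uses
$$\widetilde O\Big(\min\Big\{nd,\ \ \frac{d+1/\beta}{\beta^2}\,\min\big\{n/k,\ (16/\beta)^{h-1}\big\}\Big\}\Big)$$
bits and, with probability at least $1-1/n$, is coherent with a tolerant tree at all times, has query time $O(\log(n)/\beta)$, and has amortized update time $\widetilde O(d/\beta^2)$.

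The stored tree may also stop at a node with $G(S_v)\le\beta$. This does not affect coherence. If such a leaf violates condition 1, replace it by a chain of trivial splits $(1,U)$ ending at depth $h$ with the same label. These splits satisfy condition 2, and no prediction changes.

Set $\eta=\beta/500$. Let $\lambda$ be an even integer of order $C\log^2(ndU\mathcal T/\beta)$, for a large constant $C$. For a set $Q$ of examples, let $S(Q)$ count the elements of $S$ in $Q$, with multiplicity.

**Lemma 3.3.** For $1\le R=O(\lambda n/\beta^2)$ there is a randomized structure of $\widetilde O(R(d+1/\beta))$ bits, called a *sampler of capacity $R$*, that keeps a list of examples with weights $w$. An update takes time $\widetilde O(d)$ and changes only the weight of the updated example. A *reset* takes time $\widetilde O(d|S|)$, sets $\tau=|S|/R$, and recomputes the list.

Fix the updates, the reset times, a set $Q$, and a time at which $|S|$ has not exceeded $2\tau R$ since the last reset. With probability at least $1-2^{-\lambda/2}$, all listed examples belong to $S$ and
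$$\big|\sqrt{w(Q)}-\sqrt{S(Q)}\big|\le3\sqrt{\lambda\tau}+2\eta\sqrt{S(Q)}.\tag{2}$$

For a large constant $C'$, put
$$H=\lceil C'\log(2n)/\beta\rceil,\qquad R^*=C'\lambda\beta^{-2}\min\{n/k,\ (16/\beta)^{h-1}\}.$$
For each power of two $R\le R^*$, the algorithm keeps $\min\{\lfloor R^*/R\rfloor,2H+2\}$ independent samplers of capacity $R$. Each listed example is stored, with its weights, at the leaf it reaches.

Let $N$ be the value of $|S|$ when the root was last built. Each node $v$ has a size estimate $s_v$, and the root has $s_v=N$. The root is *marked*. Any other node is marked if its estimate is at most half that of its nearest marked proper ancestor. Each marked node $u$ has a counter $c(u)$, which is set to zero whenever $u$ is built. If $N=0$, the tree is a single leaf.

The call PROBE$(v,e)$ takes the least power of two $R\ge3000\lambda N/(e^2s_v)$. It selects the first sampler of capacity $R$ **not yet used on the current path from the root to $v$**, and returns its weights on the examples that reach $v$. Different branches may use the same sampler.

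**Algorithm 1: UPDATE$(z)$**

1. Pass the update to all samplers, and refresh the entry of $z$ at its leaf.
2. Increment $c(u)$ for each marked $u$ on the path of $z$.
3. If none of these nodes has $c(u)>\beta s_u/1000$, return. Otherwise let $u$ be the highest one that does.
4. If $u$ is the root, set $N=s_u=|S|$ and reset all samplers. Otherwise keep $s_u$.
5. Discard the subtree at $u$ and call BUILD$(u)$.

**Algorithm 2: BUILD$(v)$**

1. Let $w=$ PROBE$(v,\sqrt\beta/10)$, and let $\gamma$ be the largest gain under $w$.
2. If $v$ has depth $h$, or $s_v\le3k/2$, or $\gamma\le\beta/2$, make $v$ a leaf with the heavier label under $w$, and return.
3. Let $w'=$ PROBE$(v,\beta/(30\sqrt\gamma))$. Give $v$ a split of largest gain under $w'$.
4. For each child $u$, let $s_u$ be the $w'$-weight sent to $u$, and call BUILD$(u)$.

A probe at $v$ *succeeds* if the conclusion of Lemma 3.3 holds for each of the four cells of each of the $dU$ splits at $v$. We first analyze the algorithm assuming that probes succeed.

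**Lemma 3.4.** Suppose that BUILD$(v)$ starts with $S_v\ne\emptyset$ and $0.8|S_v|\le s_v\le1.2|S_v|$, and that the probes at $v$ succeed. Write $G=G(S_v)$.

(a) If $v$ becomes internal, then $G\ge\beta/3$ and $\gamma\le2G$. Moreover, each child $u$ satisfies
$$|S_u|\ge\tfrac G4|S_v|\ge\tfrac\beta{12}|S_v|,\qquad0.9|S_u|\le s_u\le1.1|S_u|,\qquad s_u\ge\tfrac{\beta}{16}s_v.$$

(b) As long as at most $\beta|S_v|/400$ further updates have reached $v$, the node satisfies Definition 3.1, except that it may be a leaf whose largest gain is at most $\beta$.

*Proof.* Both probes have $e\ge\beta/30$. Let $A$ and $A'$ be the true and sampled tables of any split. By (2) and $\tau=N/R$,
$$\|A-A'\|\le6\sqrt{\lambda N/R}+2\eta\sqrt{|S_v|}\le\tfrac e4\sqrt{|S_v|}.\tag{3}$$
By Lemma 2.1, the square root of every gain is estimated within $e$. By the triangle inequality, the square root of the weight of any union of cells of a split is estimated within $\frac e4\sqrt{|S_v|}$.

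(a) Here $\gamma>\beta/2$, so $|\sqrt G-\sqrt\gamma|\le0.142\sqrt\gamma$. This gives $G\ge\beta/3$ and $\gamma\le2G$. The second probe has $e=\beta/(30\sqrt\gamma)\le\sqrt\beta/20$. The chosen split therefore has gain at least
$$(\sqrt G-2e)^2\ge G-4e\sqrt G\ge G-\beta/6\ge G/2.\tag{4}$$
Now (1) gives the bound on $|S_u|$. Next,
$$\big|\sqrt{s_u}-\sqrt{|S_u|}\big|\le\tfrac1{80}\sqrt{\beta|S_v|}\le0.044\sqrt{|S_u|},$$
which gives the second bound. The third follows from the first two and $|S_v|\ge s_v/1.2$.

(b) By Lemma 2.1, the updates move the mean label and each gain by less than $\beta/100$.

An internal node starts with more than $1.25k$ examples and keeps more than $k$. By (4) its split stays $\beta$-optimal. The gain stays positive, and hence so does the Gini index.

A leaf with $s_v\le3k/2$ starts with at most $1.875k$ examples and keeps at most $2k$. A leaf with $\gamma\le\beta/2$ starts with $G\le0.66\beta$, so its largest gain stays below $\beta$.

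Finally, suppose that a leaf currently has Gini index at most $\frac12-\beta$. Its current mean label is then at least $\sqrt{\beta/2}$ away from $\frac12$. Its mean label $p$ at creation was on the same side of $\frac12$, with $|2p-1|\ge\sqrt\beta$. Hence $|\sqrt p-\sqrt{1-p}|\ge\sqrt{\beta/2}$, and by (3) the first probe found the majority label. ∎

**Lemma 3.5.** Up to the first unsuccessful probe, the following hold.

(a) Every call of BUILD meets the size hypothesis of Lemma 3.4. Between updates, every node is within the update allowance of Lemma 3.4(b).

(b) Every path has depth at most $H$ and contains at most $2+\log n$ marked nodes.

(c) Every probe finds an unused sampler, and the tree has $O(R^*)$ nodes.

*Proof.* We use induction over the execution. The *segment* of a marked node $u$ consists of $u$ and the unmarked nodes whose nearest marked ancestor is $u$. All nodes of a segment were built at the same time. At that time their sizes were between $s_u/2.4$ and $s_u/0.8$.

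(a) While $c(u)\le\beta s_u/1000$, a node $v$ in the segment of $u$ has received at most $\beta|S_v|/400$ updates, where $|S_v|$ is its size at creation. By Lemma 3.4(a), each child of $v$ has then changed in size by at most 3%. Its estimate is therefore still within 20%. Since UPDATE rebuilds the highest node whose counter is too large, the estimate of that node is valid. Nested calls are covered by Lemma 3.4(a).

(b) Estimates at marked nodes at least halve along a path. They start at $N\le n$ and never fall below $0.8$, which bounds their number. Each internal node $v$ shrinks the set by a factor of at most $1-G(S_v)/4$, and sizes within a segment differ by a factor of at most $3$. Hence the internal nodes on a path within one segment satisfy
$$\textstyle\sum_vG(S_v)\le4\ln3+1,\tag{5}$$
with gains taken at creation. Each term is at least $\beta/3$, which gives the depth bound.

(c) Put $s_{\min}=\max\{k,(\beta/16)^{h-1}N\}$. By Lemma 3.4(a) and the stopping rule, internal nodes have $s_v\ge s_{\min}$. All nodes other than the root therefore have $s_v\ge\beta s_{\min}/16$.

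Both probes of an internal node request capacity $O(\lambda NG(S_v)/(\beta^2s_v))$. By (5), the internal nodes on a path in the segment of $u$ request $O(\lambda N/(\beta^2s_u))$ in total. These amounts grow geometrically from segment to segment, so they sum to $O(\lambda N/(\beta^2s_{\min}))$. The first probe of the last node on the path obeys the same bound, or requests $O(\lambda/\beta)$ if that node is the root.

A path thus makes at most $2H+2$ requests, of total capacity at most $R^*$, and all of them can be served. Finally, unless the root is a leaf, every leaf holds $\Omega(\beta s_{\min})$ examples. So there are $O(R^*)$ nodes. ∎

It remains to show that the probes succeed. The times at which nodes are rebuilt depend on the samplers, so independence needs an argument.

**Lemma 3.6.** With probability at least $1-1/n$, all probes succeed.

*Proof.* The times at which the root is rebuilt depend only on the updates. Hence the list of each sampler, at each time, depends only on that sampler's random bits.

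A *schedule* is a sequence of times $t_0\le\dots\le t_H$ with at most $2+\log n$ distinct values, such that the root is rebuilt at $t_0$ and not again up to $t_H$. There are at most $(\mathcal T(H+1))^{2+\log n}$ schedules. For a fixed schedule, define an auxiliary tree by running BUILD from the root and using the lists of time $t_i$ at depth $i$. A branch stops after depth $H$, or when no sampler is available.

Fix a position in the binary tree and one of its two probes. Reveal the samplers used before this probe along the path, one at a time. They determine whether the probe is made, the region of its node, and which sampler serves it. That sampler has not been revealed. By Lemma 3.3, the conditional probability of failure is at most $4dU\,2^{-\lambda/2}$.

The regions at depth $i$ are disjoint, so at most $n$ of them contain an example at time $t_i$. The expected number of failed probes at nonempty nodes of the auxiliary tree is therefore at most $8n(H+1)dU\,2^{-\lambda/2}$.

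Now consider the first failed probe of the real execution. Creation times change along a path only at marked nodes. By Lemma 3.5, the node of this probe is nonempty, and the creation times on its path extend to a schedule. The same probe occurs, and fails, in the auxiliary tree of that schedule. A union bound over schedules and the choice of $\lambda$ finish the proof. ∎

*Proof of Theorem 3.2.* Lemmas 3.4–3.6 give coherence and the query time. The samplers have total capacity $\widetilde O(R^*)$, so the space is $\widetilde O((d+1/\beta)R^*)$. The algorithm aborts if it would exceed this bound.

There are $\widetilde O(1/\beta)$ samplers, so steps 1–3 of UPDATE take time $\widetilde O(d/\beta)$. Processing a node $v$ amounts to sorting at most $|S_v|$ listed examples by each feature. Rebuilding at $u$ therefore takes time $\widetilde O(dH|S_u|)=\widetilde O(d\,c(u)/\beta^2)$, including the resets if $u$ is the root. We charge this to the increments of $c(u)$. Each update makes $O(\log n)$ increments, which gives the amortized bound.

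For the bound $\widetilde O(nd)$, store $S$ and answer every probe with exact weights. ∎

## 4 Lower Bounds

Following [4], we ask little of the algorithm. Call it *weakly tolerant* if, for every update sequence and every $x$, with probability at least $3/4$ it labels $x$ as some tolerant tree does. Define *weakly feasible* in the same way. Random bits are not charged to its memory. Throughout this section, $K=1024$, $\alpha\le1/3$ and $\beta\le2^{-26}$. We have not optimized the constants.

**Theorem 4.1.** Let $h\ge2$, $1\le k\le2^{-24}n$, and $d\ge\beta^{-3}+\beta^{-1}\log n$. Every weakly tolerant algorithm uses $\Omega(d\,\Phi_{1/64})$ bits, even for binary features and without deletions.

*Proof.* Alice inserts examples that encode random bits, and sends the memory state to Bob. Bob inserts examples that force every tolerant tree down a path of his choice. At the end of the path he compares two splits.

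**Parameters.** Let $r$ be the largest power of two at most $\min\{(40K\beta)^{-2},2^{-24}n\}$. Let $\mu=2\lceil k/r\rceil$, so that $2k\le\mu r\le4\max(k,r)$. Let $b$ be the largest power of two at most $1/(32\beta)$. Let $\Pi$ be the largest power of two at most $\min\{n/(3K\mu r),\,b^{h-1}\}$. Then $b\ge K^2$ and $\Pi\ge K$.

Put $L=\lceil\log\Pi/\log b\rceil\le h-1$. Dividing $\log\Pi$ into $L$ nearly equal integers gives
$$\Pi=b_1\cdots b_L,\qquad K\le b_1\le\dots\le b_L\le b.$$
We have $\Pi r=\Omega(\min\{n,nr/k,rb^{h-1}\})$. Also $\Pi r\ge r$, and $r$ is either $\Omega(\beta^{-2})$ or $\Omega(n)$. In both cases,
$$\Pi r=\Omega(\Phi_{1/64}).\tag{6}$$

**Alice's examples.** Let $M$ be an $r\times r$ Hadamard matrix and $D=\lfloor d/2\rfloor$. Alice holds independent uniform signs $X_{a,u,j}$, for $a\in[b_1]\times\dots\times[b_L]$, $u\in[r]$ and $j\in[D]$. For each $a$, $u$ and $\sigma\in\{\pm1\}$, she inserts $\mu$ copies of an example with label $1$ and the following features.

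- *Address feature* $(\ell,c)$, for $\ell<L$ and $c\in[b_\ell]$, is $1$ iff $a_\ell=c$.
- Address feature $(L,c,i)$, for $c\in[b_L]$ and $i\in[r]$, is $1$ iff $a_L=c$ and $M_{iu}=\sigma$.
- *Data feature* $j$ is $1$ iff $X_{a,u,j}=\sigma$.
- One *reference feature* is $0$.

There are at most $b\log n+br+1\le d/2$ features besides the data features. Unused features are always $0$.

**Bob's examples.** Bob holds a triple $(a,i,j)$ and is interested in the sign of
$$Z=Z_{a,i,j}=\textstyle\sum_uM_{iu}X_{a,u,j}.$$
Put $\varphi_\ell=(\ell,a_\ell)$ for $\ell<L$, and $\varphi_L=(L,a_L,i)$. Let $N_\ell$ count Alice's examples with $\varphi_1=\dots=\varphi_\ell=1$. Then $N_0=2\mu r\Pi$ and $N_L=\mu r$. The ratio $q_\ell=N_\ell/N_{\ell-1}$ is $1/b_\ell$ for $\ell<L$, and $1/(2b_L)$ for $\ell=L$. These ratios are nonincreasing and lie in $[16\beta,1/K]$.

Bob inserts blocks $B_0,\dots,B_L$. On $B_\ell$, the address features equal to $1$ are exactly $\varphi_1,\dots,\varphi_\ell$.

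- For $\ell<L$, the block has $KN_\ell$ examples. Its mean label is $1/4$ for even $\ell$ and $3/4$ for odd $\ell$. Within each label, half the examples have all data features $1$ and half have all data features $0$. The reference feature is $0$.
- The block $B_L$ has $511N_L$ examples of label $1$ and $512N_L$ of label $0$. Data feature $j$ is $1$ on $16N_L$ of the former. The reference feature is $1$ on $16.5N_L$ of the latter. All other data and reference values are $0$.

Let $V_\ell$ consist of all examples with $\varphi_1=\dots=\varphi_\ell=1$. Then $KN_\ell\le|V_\ell|\le1.002KN_\ell$, and in particular $|V_0|\le n$. The set $V_L$ has exactly $KN_L$ examples and mean label $1/2$. Every $V_\ell$ has more than $2k$ examples and Gini index above $1/3$. So a node of depth $\ell\le L$ that holds $V_\ell$ must be internal.

**The path is forced.** We claim that, for $1\le\ell\le L$, the only $\beta$-optimal split of $V_{\ell-1}$ is on $\varphi_\ell$. Write $q=q_\ell$.

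The split on $\varphi_\ell$ separates $V_\ell$, which is a fraction between $0.99q$ and $1.01q$ of $V_{\ell-1}$. The mean labels of the two sides differ by at least $0.24$. By (1), the gain is at least $q/10$.

Address features of level less than $\ell$ are constant on $V_{\ell-1}$. Any other address feature except $\varphi_\ell$ equals $1$ on at most $N_\ell$ of Alice's examples in $V_{\ell-1}$, and on at most $1.002N_\ell$ of Bob's. The reference feature equals $1$ on at most $17N_\ell$ examples. By (1), all these features have gain at most $34q/K<q/30$.

A data feature halves each label class of $V_{\ell-1}\setminus B_L$. For Alice's examples this follows by pairing $\sigma$ with $-\sigma$. Since $|B_L|\le q|V_{\ell-1}|$, adding $B_L$ moves the mean label of each side by at most $3q$. The gain is therefore at most $18q^2<q/30$.

As $q/10-q/30>\beta$, the claim follows. Every tolerant tree thus has an internal node of depth $L$ that holds $V_L$.

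**The last split.** A feature other than $j$ and the reference feature is either constant on $V_L$ or equals $1$ only on Alice's examples. Its gain is at most $2/K$.

Feature $j$ isolates $16.5N_L+\mu Z/2$ examples, all of label $1$. The reference feature isolates $16.5N_L$ examples, all of label $0$. By (1), isolating a pure fraction $z$ of a set with mean label $1/2$ has gain $z/(2(1-z))$. Both gains are thus at least $1/128$. This function of $z$ has derivative at least $1/2$, so the two gains differ by at least $|Z|/(4Kr)$. The difference exceeds $\beta$ whenever $|Z|>\sqrt r/10$.

Bob queries the point whose nonzero features are $\varphi_1,\dots,\varphi_L$, feature $j$, and the reference feature. Under either split, this point enters the pure child. So if $|Z|>\sqrt r/10$, every tolerant tree labels it $1$ when $Z>0$ and $0$ when $Z<0$.

**Counting bits.** Let $Y=Y_{a,i,j}$ be $+1$ if the algorithm answers $1$, and $-1$ otherwise. Weak tolerance gives
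$$\mathbb E[YZ\mid X]\ge|Z|/2-0.15\sqrt r.$$
Since $\mathbb EZ^2=r$ and $\mathbb EZ^4\le3r^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{r/3}$. Summing over the $J=\Pi rD$ triples,
$$\mathbb E\textstyle\sum_{a,i,j}Y_{a,i,j}Z_{a,i,j}\ge J\sqrt r/8.\tag{7}$$

Suppose the algorithm uses $m$ bits, and fix its random bits. Bob's insertions do not depend on $X$, so the vector of all answers is a function of the memory state. The sum in (7) equals $\langle c,X\rangle$, where $c_{a,u,j}=\sum_iM_{iu}Y_{a,i,j}$. Thus $c$ ranges over a fixed set of at most $2^m$ vectors. By the orthogonality of $M$, each has norm $\sqrt{rJ}$.

Massart's lemma [14, Chapter 26] states that $\mathbb E\max_{c\in\mathcal C}\langle c,X\rangle\le\rho\sqrt{2\ln|\mathcal C|}$ for any finite set $\mathcal C$ of vectors of norm at most $\rho$. Hence $J\sqrt r/8\le\sqrt{2mrJ\ln2}$, which gives $m\ge J/100$. The theorem follows from (6). ∎

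We conclude with the cost of resolving ties exactly.

**Theorem 4.2.** Fix $h\ge1$. Let $d\ge2h$, and suppose that $N=\lfloor n/(2K^{h+1})\rfloor\ge\max(k,2)$. With legal deletions, the optimal space of a weakly feasible algorithm is $\widetilde\Theta(\min\{nd,d^h\})$ if $U=2$, and $\widetilde\Theta(nd)$ if $U\ge n$. The upper bounds are deterministic, and the lower bounds use no deletions.

*Proof.* Storing $S$ takes $\widetilde O(nd)$ bits. For $U=2$ one can instead count, for each label and each set of at most $h$ features, the examples on which all those features equal $1$. By inclusion–exclusion, these $O(d^h)$ counters give the label counts of every possible node. They therefore determine an exact greedy tree.

For the lower bounds, suppose Alice has inserted at most $N$ examples. Let $Q$ be defined by conditions $x_{j_\ell}>t_\ell$, for $\ell\in[h]$, with distinct features and integer thresholds. We show that Bob can learn the majority label of Alice's examples in $Q$, provided it is unique.

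Bob inserts blocks $B_0,\dots,B_h$ with $|B_\ell|=K^{h+1-\ell}N$. On $B_\ell$, feature $j_i$ equals $t_i+1$ for $i\le\ell$ and $t_i$ for $i>\ell$. All other features are $0$. The mean labels alternate between $1/4$ and $3/4$, except that $B_h$ has mean label $1/2$.

Consider the examples that satisfy the first $\ell-1$ conditions. As in Theorem 4.1, their node is internal, and the $\ell$-th condition has gain at least $1/(10K)$. Any inequivalent split keeps $B_{\ell-1}$ and $B_\ell$ together, so by (1) its gain is at most $6/K^2$. Every feasible tree therefore has $Q$ as a leaf of depth $h$. Since $B_h$ is tied, Alice's examples decide the label of that leaf.

Now let Alice hold a bit matrix $X$ with $\lfloor d/2\rfloor$ columns. For each row $i$ and each $y\in\{0,1\}$, she inserts one example of label $y$.

- If $U=2$, take $\min\{\lfloor N/2\rfloor,\lfloor d/(2h)\rfloor^{h-1}\}$ rows. Identify the row by $h-1$ one-hot groups of $\lfloor d/(2h)\rfloor$ features each. Let data feature $j$ be $\mathbf 1[X_{ij}=y]$. The address of row $i$, together with $x_j>0$, selects exactly one example, and its label is $X_{ij}$.
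- If $U\ge n$, take $\lfloor N/2\rfloor$ rows. Let data feature $j$ be $2i+\mathbf 1[X_{ij}=y]$, and let $h-1$ dummy features equal $1$. The conditions that the dummies are positive and $x_j>2i$ select both examples of every later row, and one example of label $X_{ij}$.

In both cases Bob recovers any chosen entry of $X$ with probability at least $3/4$. By the one-way lower bound for INDEX [11], Alice's message has length linear in the number of entries. ∎

## 5 Conclusions and Future Work

With legal deletions and some tolerance for ties, a dynamic decision tree need not store its data. Each further level multiplies the required memory by $\Theta(1/\beta)$, until it reaches about $d\min\{n,n/(k\beta^2)\}$ bits. Our results are theoretical, and we have not tested the algorithm experimentally. Unlike the algorithm of [4], ours is randomized and assumes that the updates do not depend on its answers. It remains open what space is optimal for deterministic algorithms, against adaptive updates, and for $d\ll\beta^{-3}$.

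## A Appendix

### A.1 Proof of Lemma 2.1

*Part 1.* A set with label counts $a,b$ has $|S|g(S)=2ab/(a+b)$. An insertion increases this quantity by an amount in $[0,2]$. So if $G$ is the gain of a fixed split, each update changes $|S|G$ by at most $2$. Using primes for values after the updates,
$$|S|\,|G-G'|\le\big||S|G-|S'|G'\big|+\big||S'|-|S|\big|\,G'\le3c.$$
The same computation applies to the mean label.

*Part 2.* The case $A'=0$ is trivial. The gain is invariant under scaling, so consider a unit table
$$(\cos\theta\cos\phi,\ \cos\theta\sin\phi,\ \sin\theta\cos\psi,\ \sin\theta\sin\psi).$$
By (1), $\sqrt G=\sqrt2\,|F|$, where $F=\cos\theta\sin\theta\,(\sin^2\phi-\sin^2\psi)$. The metric of the sphere is $d\theta^2+\cos^2\theta\,d\phi^2+\sin^2\theta\,d\psi^2$. In the open positive orthant this gives
$$\|\nabla F\|^2\le1+\sin^2\theta+\cos^2\theta=2.$$
The orthant is geodesically convex, and $G$ is continuous on its closure. Hence $\sqrt G$ changes by at most $2\omega$, where $\omega\le\pi/2$ is the angle between $A$ and $A'$. Finally, $\omega\le\frac\pi2\sin\omega\le\frac\pi2\|A-A'\|/\|A\|$. ∎

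### A.2 Proof of Lemma 3.3

We use the following consequence of [2, Lemma 2.3]. Let $\lambda\ge4$ be even, and let $V$ be a sum of $\lambda$-wise independent variables in $[0,1]$, with mean $m$. Then
$$\Pr\big[\,|V-m|\ge2\sqrt{\lambda m+\lambda^2}\,\big]\le8\cdot2^{-\lambda}.\tag{8}$$
Outside this event, $|\sqrt V-\sqrt m|\le3\sqrt\lambda$. To see this, use $|\sqrt V-\sqrt m|\le|V-m|/\sqrt m$ if $m\ge\lambda$, and $|\sqrt V-\sqrt m|\le\sqrt{|V-m|}$ otherwise.

**The structure.** Let $f_z$ be the multiplicity of example $z$, and let $P$ be the least power of two at least $n/\eta$. Draw $\lambda$-wise independent values $u_z$, uniform on $\{1/P,2/P,\dots,1\}$. Let $F_z=f_z\rho_z$, where $\rho_z$ is $1/u_z$ rounded up to a multiple of $1/P$. Thus $f_z\le u_zF_z\le(1+\eta)f_z$.

We keep two kinds of hash tables, each table with its own pairwise independent hash function. Bucket counts are rounded up to powers of two.

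- There are $\lambda$ *recovery tables* of $80\lambda R$ buckets. A bucket stores the sum of $F_z$ over its examples. For each bit position, it also stores this sum over the examples whose encoding has a $1$ there, as in [3].
- There are $\lambda$ *counting tables* of $40\lambda R/\eta$ buckets. A bucket stores only the sum of $F_z$. Let $\hat F_z$ be the least value among the counting buckets of $z$.

All sums are linear in $f$, so legal deletions are handled by subtraction. Only nonempty buckets are stored. With polynomial hashing, an update takes time $\widetilde O(d)$.

To *evaluate* $z$, set $w_z=W_z(u_z\hat F_z)$, where
$$W_z(f)=\max(\tau,f)\cdot\mathbf 1[f\ge u_z\tau],$$
and list $z$ if $w_z>0$. An update evaluates the updated example. A reset clears the list and evaluates the bitwise weighted majority of every nonempty recovery bucket. There are at most $\lambda|S|$ such buckets.

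**The tables are accurate.** Let $\Lambda=\sum_z\min(1,F_z/\tau)$. For $a\le1$ we have $\int_0^1\min(1,a/u)\,du=a(1+\ln(1/a))$. Since $\tau\le n$ and $|S|\le2\tau R$, this gives $\mathbb E\Lambda\le4R(1+\ln n)$. By (8), $\Lambda\le4\lambda R$ at all times since the reset, except with probability $8\mathcal T2^{-\lambda}$. Condition on values $u_z$ for which this holds.

Fix $z$ and a table. By Markov's inequality, with probability at least $9/10$ the other examples in the bucket of $z$ contribute less than $1/2$ to $\Lambda$ in a recovery table, and less than $\eta$ in a counting table. In that case none of their terms is truncated. We obtain two guarantees, each failing with probability at most $10^{-\lambda}$ per example or evaluation.

- Every $z$ with $F_z\ge\tau$ at the reset is the weighted majority of some recovery bucket, and so is evaluated.
- Every evaluation has $F_z\le\hat F_z\le F_z+\eta\tau$. Here we use that the evaluated examples are independent of the counting tables.

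Assume both guarantees. If $w_z>0$, then $\hat F_z\ge\tau$ at its last evaluation, so $u_z\hat F_z\le u_zF_z/(1-\eta)\le(1+3\eta)f_z$. The function $W_z$ is nondecreasing, and $f_z$ changes only when $z$ is evaluated. Therefore every $z$ satisfies
$$W_z(f_z)\le w_z\le W_z\big((1+3\eta)f_z\big).\tag{9}$$
In particular, listed examples belong to $S$. They also have $F_z\ge\tau/2$, so the list has at most $8\lambda R$ entries. We cap it at that length, which gives the space bound.

**The weights are accurate.** Fix $f\ge1$. If $f\ge\tau$, then $W_z(f)=f$ always. Otherwise $W_z(f)\in\{0,\tau\}$, and its mean lies in $[f-\tau/P,f]\subseteq[(1-\eta)f,f]$.

Sum the two outer terms of (9) over $z\in Q$. Each sum has unconditional mean within $(1\pm3\eta)S(Q)$, so the square root of that mean is within $2\eta\sqrt{S(Q)}$ of $\sqrt{S(Q)}$. Apply (8) to the nonconstant terms of each sum, divided by $\tau$. Adding back the constant terms can only reduce a difference of square roots. So the square root of each sum is within $3\sqrt{\lambda\tau}$ of the square root of its mean. Together with (9), this proves (2).

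By the choice of $\lambda$, the failure probabilities sum to at most $2^{-\lambda/2}$. ∎
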